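\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Wit}{\mathsf{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\app}{\varepsilon_{\mathrm{app}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\Qbar}{\overline{Q}}
\newcommand{\Vbar}{\overline{V}}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Maj}{Maj}

\begin{document}

\begin{center}
{\bf\LARGE One Well-Posed Policy Suffices:\\[3pt]
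Bellman Residual Continuation\\[6pt] for Offline Reinforcement Learning}

\vspace*{0.25in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Without Bellman closure, the projected Bellman equations can be well posed for some policies and singular for others. The known polynomial-time guarantee for offline control based on these equations pays for the worst policy. We prove that when all action-value functions are realizable, it suffices to pay for one arbitrary policy, which we call the anchor. For general predictor classes, test classes and data distributions, we can evaluate any policy, and compete with all policies, with an error governed by the anchor's equations alone. The method follows a connected branch of approximate solutions that starts at the anchor, and we show that no such branch can reach a spurious solution. For linear classes, a damped Newton scheme follows the branch in polynomial time. In particular, a single invertible LSTD matrix gives a near-optimal policy at rate $\widetilde O(n^{-1/2})$, with no closure, density ratio or trajectory assumption. If the anchor is not specified, the best anchor in a class can be matched statistically. Assuming that learning parity with noise is hard, it cannot be matched in polynomial time, even when it is an optimal policy.
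\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) asks us to evaluate and improve policies for an unknown Markov decision process (MDP) from a fixed collection of transitions. In large problems, prior knowledge usually takes the form of a class of action-value functions. The natural requirement on this class is \emph{realizability}: it should contain the action-value function of each policy. This alone is not enough, even with well-conditioned features~\cite{WFK21} or bounded density ratios~\cite{FKSX22}. Most theory therefore adds \emph{Bellman closure}~\cite{CJ19,XCJ21,ZWB21}, which asks the class to contain the Bellman backups of all of its members.

Zanette and Wainwright~\cite{ZW22} developed an alternative. They impose the Bellman equations of a policy only along a class of test functions, and measure how well these weak equations determine the value. For linear classes this is a question about the matrix of the LSTD algorithm~\cite{BB96}, which changes with the policy. Their max-min estimator needs well-posed equations for the comparator, but comes with no efficient implementation. Their actor-critic method runs in polynomial time, but its guarantee contains a supremum over all policies in the class. They ask whether another approach, such as a second-order method, can avoid this supremum.

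Behind that question is a more basic one: \emph{for which policies must the weak equations be well posed in order for control to be possible?} One expects the answer to include at least a good policy, since a learner must recognize one. We show that under all-policy realizability, any single policy will do. It need not be good, be close to a good policy, or have generated the data. Earlier work is discussed in Appendix~\ref{sec:lit}; our results fall into three groups.

\paragraph{Conceptual contributions}
\begin{enumerate}[leftmargin=*]
\item We introduce \emph{Bellman residual continuation}. We deform the weak equations of a fixed anchor policy into a penalized optimality equation, and accept only solutions that are connected to the start of this deformation.
\item We prove that all accepted solutions are accurate (Theorem~\ref{thm:main}). The resulting oracle inequality holds against every policy and from every initial state. Its only measure of uncertainty is the width that the anchor's equations leave for the anchor's advantage function. The predictor class may be non-convex and misspecified, and no policy class entropy appears.
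\end{enumerate}

\paragraph{Linear setting}
A second-order method follows the branch in polynomial time (Theorem~\ref{thm:linear}). Writing $\sigma(\pi)$ for the smallest singular value of the LSTD matrix of $\pi$, we obtain $\widetilde O(n^{-1/2})/\sigma(\pi_0)$ suboptimality for any given anchor $\pi_0$. Without a computational constraint, the supremum of $1/\sigma(\pi)$ over policies can be replaced by an \emph{infimum} (Corollary~\ref{cor:one}). It follows that closure for a single policy suffices when the features are well conditioned. Isolated transitions from a known logging policy also suffice, under single-policy coverage.

\paragraph{Computational limits}
The gap between a given anchor and the best anchor cannot be closed efficiently if learning parity with noise is hard (Theorem~\ref{thm:hard}). In the hard instances all action-value functions are exactly linear, and an optimal policy has a well-conditioned LSTD matrix. Under all-policy realizability, the question of~\cite{ZW22} thus has a two-sided answer. An efficient method can replace the worst policy by any policy named in advance, but not by the unknown comparator.

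\section{Background and set-up}

We write $c,c_0$ for positive universal constants; $c$ may change between occurrences, and $c_0$ is sufficiently large. The sup-norm covering number of a class $\cG$ at radius $\alpha$ is $N_\alpha(\cG)$. For a positive definite matrix $\Gamma$, we set $\|v\|_\Gamma^2=v^\top\Gamma v$. All functions and suprema are taken to be measurable.

\subsection{Markov decision processes and data}

The MDP has an arbitrary state space, a finite action set $\cA$, a discount factor $\gamma\in[0,1)$, and rewards in $[-1,1]$ with mean $r(s,a)$. We write $H=1/(1-\gamma)$ and $(PV)(s,a)=\E[V(S^+)\mid s,a]$. Policies are stationary and possibly randomized, and $Q(s,\pi)=\sum_a\pi(a\mid s)Q(s,a)$. As in~\cite{ZW22}, we normalize so that $\|Q^\pi\|_\infty\le1$ for all $\pi$. Let $\E_{\pi,s}$ denote expectation over a pair $(S,A)$ drawn from the normalized discounted occupancy measure of $\pi$ started at $s$. A telescoping sum shows that for bounded $V$ and $Q=r+\gamma PV$,
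\begin{equation}\label{eq:sim}
V^\pi(s)-V(s)=H\,\E_{\pi,s}\big[Q(S,A)-V(S)\big].
\end{equation}

\begin{assumption}[I.i.d.\ dataset]\label{asm:data}
We observe $2n$ independent tuples $z=(s,a,o,r,s^+)$. The triple $(s,a,o)$ has an arbitrary distribution $\mu$, where $o$ is optional side information. Given this triple, the pair $(r,s^+)$ is drawn from the MDP at $(s,a)$.
\end{assumption}

\subsection{Function spaces and residual norms}

We are given a predictor class $\cQ$ of functions of $(s,a)$ bounded by $L\ge1$, and a test class $\cF$ of functions of $(s,a,o)$ bounded by one. The error class is $\cE=\{Q-Q':Q,Q'\in\cQ\}$.

\begin{assumption}[All-policy realizability]\label{asm:real}
For each policy $\pi$, some $Q\in\cQ$ satisfies $\|Q-Q^\pi\|_\infty\le\app$.
\end{assumption}

This is the standard $q^\pi$-realizability condition. It does not imply closure, but it is stronger than the weak realizability used in~\cite{ZW22}. Appendix~\ref{sec:examples} shows that our results fail if only the anchor and an optimal policy are realizable.

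For a function $G$ of the tuple $z$ and a regularizer $\lambda>0$, we use the self-normalized seminorms of~\cite{ZW22}:
\[
[G]_\mu=\sup_{f\in\cF}\frac{|\E[fG]|}{\sqrt{\E[f^2]+\lambda}},
\qquad
[G]_n=\sup_{f\in\cF}\frac{|\E_n[fG]|}{\sqrt{\E_n[f^2]+\lambda}}.
\]
Here $\E_n$ averages over the second half of the data, and $[G]_n'$ denotes the analogue for the first half. All three seminorms are at most $\|G\|_\infty$. The population version depends on $G$ only through $\E[G\mid s,a,o]$. Our basic unit of error is
\[
\eps=L\sqrt\lambda .
\]

\section{Policy Estimates via Continuation}\label{sec:method}

\subsection{Anchored equations and chains of solutions}

Fix a known policy $\pi_0$, the \emph{anchor}. Its advantage and temporal difference operators are
\[
(\Delta Q)(s,a)=Q(s,a)-Q(s,\pi_0),\qquad (DQ)(z)=Q(s,a)-\gamma Q(s^+,\pi_0).
\]
Two approximate solutions of the anchor's weak Bellman equations differ by an error $e$ with small $[De]_\mu$. We therefore define the \emph{anchor widths}
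\begin{equation}\label{eq:width}
\omega_\alpha(s,a)=\sup_{e\in\cE:\,[De]_\mu\le\alpha}|\Delta e(s,a)|,
\qquad
\omega^0_\alpha(s)=\sup_{e\in\cE:\,[De]_\mu\le\alpha}|e(s,\pi_0)|.
\end{equation}
They involve neither the rewards nor any policy other than $\pi_0$. Let $\widehat\omega_\alpha$ be the version of $\omega_\alpha$ computed with $[\,\cdot\,]_n'$. From the first half of the data we form
\begin{equation}\label{eq:penalty}
u=\widehat\omega_{23\eps}\qquad\text{and the penalty}\qquad b=2u+\eps .
\end{equation}

\paragraph{Gains}
A \emph{gain} $g_s:\R^{\cA}\to\R$ converts estimated advantages at $s$ into the value credited for leaving the anchor there. For policy optimization we use
\begin{subequations}
\begin{equation}\label{eq:gainopt}
g_s(x)=\max_{p\in\cP}\Big\{\ip{p}{x-b(s,\cdot)}-\frac\eps2\|p\|_2^2\Big\},
\qquad \cP=\{p\in\R^{\cA}:p\ge0,\ \|p\|_1\le1\}.
\end{equation}
The maximizer is $\nabla g_s(x)$, and it vanishes unless some advantage exceeds its penalty. For evaluating a target policy $\pi$ we use the soft threshold
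\begin{equation}\label{eq:gaineval}
g_s(x)=\sign(\bar x)\,\big(|\bar x|-b(s,\pi)\big)_+,\qquad \bar x=\ip{\pi(\cdot\mid s)}{x}.
\end{equation}
\end{subequations}
With either gain and a parameter $t\in[0,1]$, define
\[
h_{t,Q}(s)=t\,g_s\big(\Delta Q(s,\cdot)\big),\qquad
(B_tQ)(z)=Q(s,a)-r-\gamma\big[Q(s^+,\pi_0)+h_{t,Q}(s^+)\big].
\]
At $t=0$, this is the temporal difference error of the anchor. At $t=1$, it is a thresholded version of the error for the optimality equation, or for the target policy.

\paragraph{Chains}
The weak equations at $t=1$ can have solutions far from the truth. We select among them by connectivity. A \emph{chain} is a sequence $(t_k,Q_k)_{k=0}^K$ in $[0,1]\times\cQ$ such that $t_0=0$ and, for all $k$,
\begin{equation}\label{eq:chain}
[B_{t_k}Q_k]_n\le4\eps,\qquad
\|Q_{k+1}-Q_k\|_\infty+L|t_{k+1}-t_k|\le\frac{\eps}{4H}.
\end{equation}
It is \emph{complete} if $t_K=1$. Its length is unrestricted. Given a complete chain, we output
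\begin{subequations}
\begin{align}
\pihat(\cdot\mid s)&=p(s)+\big(1-\|p(s)\|_1\big)\pi_0(\cdot\mid s),
\quad\text{where } p(s)=\nabla g_s\big(\Delta Q_K(s,\cdot)\big),\label{eq:pihat}\\
\widehat V^\pi(s)&=Q_K(s,\pi_0)+h_{1,Q_K}(s),\label{eq:vhat}
\end{align}
\end{subequations}
for the gains~\eqref{eq:gainopt} and~\eqref{eq:gaineval}, respectively.

\subsection{High-probability guarantees}

\begin{theorem}[One anchor suffices]\label{thm:main}
Let Assumptions~\ref{asm:data} and~\ref{asm:real} hold, and let $\pi_0$ be any policy. Choose $\lambda$ so that
\[
\lambda\ge\frac{c_0}{n}\Big\{\log N_{1/n}(\cF)+\log N_{L/n}(\cQ)+\log\frac{2n}\delta\Big\}
\qquad\text{and}\qquad 16H\app\le\eps\le1 .
\]
Fix one of the two gains. With probability at least $1-\delta$, a complete chain exists, and every complete chain satisfies the corresponding guarantee.
\begin{itemize}[leftmargin=*]
\item \underline{Policy optimization:} At every state $s$, we have $V^{\pihat}(s)\ge V^{\pi_0}(s)$ and
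\begin{equation}\label{eq:oracle}
V^{\pihat}(s)\ \ge\ \sup_\pi\Big\{V^\pi(s)-\frac{3\,\E_{\pi,s}[\omega_{47\eps}]+2\eps}{1-\gamma}\Big\}.
\end{equation}
\item \underline{Policy evaluation:} For the target policy $\pi$, at every state $s$,
\begin{equation}\label{eq:eval}
|\widehat V^\pi(s)-V^\pi(s)|\ \le\ \omega^0_{11\eps}(s)+\frac{3\,\E_{\pi,s}[\omega_{47\eps}]+2\eps}{1-\gamma}.
\end{equation}
\end{itemize}
\end{theorem}
\noindent The proof is in Appendix~\ref{sec:mainproofs}.

The policy $\pi$ enters the error terms only through the distribution that averages the anchor's width. Its own weak equations may carry no information about its value. Knowing the advantages of $\pi_0$ ordinarily permits one step of policy improvement. The theorem says that the well-posedness needed for this first step also suffices for all the later ones.

Here is the mechanism. Suppose that the advantages of $Q$ are accurate to within the penalty. Then $h_{t,Q}$ credits no more than some mixture of actions really earns. The solution of the \emph{anchor's} Bellman equations with the extra reward $h_{t,Q}$ is consequently the action-value function of a true policy, and so it is realizable. The anchor's equations then show that the advantages of $Q$ are accurate, with room to spare. This reasoning is circular at a single point, but it can be started at $t=0$, and the spare room carries it from each link of a chain to the next. Errors do not accumulate along the way.

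\section{Linear Setting}\label{sec:linear}

Let $\phi(s,a)\in\R^d$ be predictor features and $\psi(s,a,o)\in\R^m$ be test features, both of Euclidean norm at most one. The choice $\psi=\phi$ corresponds to LSTD. Let $R\ge1$ be a known number such that every linear function $Q$ can be written as $\phi^\top w$ with $\|w\|_2\le R\|Q\|_\infty$. This is a normalization of the features. It holds with $R=\sqrt d$ after a change of basis~\cite{KW60}, and with $R=\lambda_{\min}(\E[\phi\phi^\top])^{-1/2}$ in the given basis. We take
\[
L=4R,\qquad \cQ=\{\phi^\top w:\|w\|_2\le L\},\qquad \cF=\{\psi^\top v:\|v\|_2\le1\},
\]
and $\lambda=\rho/n$, where $\rho=c_0\{(d+m)\log(2n|\cA|)+\log(1/\delta)\}$. Define
\[
M^\pi=\E\big[\psi\,(\phi(s,a)-\gamma\phi(s^+,\pi))^\top\big],\quad
\Sigma_\lambda=\E[\psi\psi^\top]+\lambda I,\quad
\Gamma=(M^{\pi_0})^\top\Sigma_\lambda^{-1}M^{\pi_0}+\lambda I .
\]
Let $\widehat\Gamma$ be the plug-in estimate of $\Gamma$ from the first half of the data. In the penalty~\eqref{eq:penalty} we now use the closed form $u(s,a)=36\eps\|\Delta\phi(s,a)\|_{\widehat\Gamma^{-1}}$, where $\Delta\phi(s,a)=\phi(s,a)-\phi(s,\pi_0)$.

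\subsection{A Newton scheme for policy optimization}

With the gain~\eqref{eq:gainopt}, the linearization of $B_t$ at $Q$ is
\[
\dot B_{t,Q}(Q')=Q'(s,a)-r-\gamma\Big[Q'(s^+,\pi_0)+h_{t,Q}(s^+)
+t\,\big\langle\nabla g_{s^+}(\Delta Q(s^+,\cdot)),\,\Delta(Q'-Q)(s^+,\cdot)\big\rangle\Big].
\]
Minimizing $[\dot B_{t,Q}(Q')]_n$ over $Q'\in\cQ$ is a least-squares problem over a ball. Set $\vartheta=\lambda/(12|\cA|H)$, $K=\lceil2/(\vartheta\sqrt\lambda)\rceil$ and $t_k=k/K$. We solve each of the following minimizations to additive accuracy $\eps/2$.
\begin{itemize}[leftmargin=*]
\item Let $Q_0$ minimize $[B_0Q]_n$ over $\cQ$.
\item For $k=0,\dots,K-1$, let $\widetilde Q_k$ minimize $[\dot B_{t_k,Q_k}(\cdot)]_n$ over $\cQ$, and put $Q_{k+1}=(1-\vartheta)Q_k+\vartheta\widetilde Q_k$.
\item Return the policy~\eqref{eq:pihat}.
\end{itemize}

\begin{theorem}[Polynomial-time control from one anchor]\label{thm:linear}
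Let Assumption~\ref{asm:data} hold with $n\ge16R^2\rho$. Suppose that each $Q^\pi$ is within $(1-\gamma)/n$ of a linear function in sup-norm. For any anchor $\pi_0$, the procedure uses $\mathrm{poly}(n,d,m,|\cA|,H)$ arithmetic operations and evaluations of $(\phi,\psi,\pi_0)$. With probability at least $1-\delta$, we have $V^{\pihat}\ge V^{\pi_0}$ and
\begin{equation}\label{eq:linear}
V^\pi(s)-V^{\pihat}(s)\le\frac{cR}{1-\gamma}\sqrt{\frac\rho n}\,
\Big(1+\E_{\pi,s}\|\phi(S,A)-\phi(S,\pi_0)\|_{\Gamma^{-1}}\Big)
\quad\text{for all $\pi$ and $s$.}
\end{equation}
\end{theorem}
\noindent The proof is in Appendix~\ref{sec:linproofs}.

For comparison, the actor-critic bound of~\cite{ZW22} involves a supremum over $\pi'$ of the norm of
\begin{equation}\label{eq:zw}
(1-\gamma)\phi(s,\pi')+\E_{\pi,s}[\phi(S,A)-\phi(S,\pi')].
\end{equation}
Up to the placement of the regularizer, the norm is $\|\cdot\|_{\Gamma^{-1}}$ with $\Gamma$ built from $\pi'$. The bound~\eqref{eq:linear} uses only $\pi'=\pi_0$, but has the norm inside the expectation. For a single anchor, no estimator can move the norm outside (Appendix~\ref{sec:examples}).

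\subsection{Consequences for particular anchors}

Let $\sigma(\pi)=\min_{\|v\|_2=1}\|M^\pi v\|_2$. The next two results hold under the conditions of Theorem~\ref{thm:linear}, each claim with probability at least $1-\delta$. They are proved in Appendix~\ref{sec:corproofs}.

\begin{corollary}[One invertible matrix]\label{cor:one}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For any anchor $\pi_0$, the Newton scheme returns a policy with
\[
\|V^\star-V^{\pihat}\|_\infty\le\frac{cR}{(1-\gamma)\,\sigma(\pi_0)}\sqrt{\frac\rho n}.
\]
For any target $\pi$, the estimator of Theorem~\ref{thm:main} satisfies the same bound on $\|\widehat V^\pi-V^\pi\|_\infty$, even if $\sigma(\pi)=0$.
\item For a finite class $\Pi$, selecting the anchor with $n$ further samples gives
\[
\|V^\star-V^{\pihat}\|_\infty\le\frac{cR}{1-\gamma}\sqrt{\frac{\rho+\log|\Pi|}{n}}\;\inf_{\pi\in\Pi}\frac1{\sigma(\pi)}.
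\]
For the soft-max policies $\pi_\theta(a\mid s)\propto e^{\phi(s,a)^\top\theta}$ with $\|\theta\|_2\le\Theta$, where $\Theta\ge1$, this holds with $d\log(3n\Theta)$ in place of $\log|\Pi|$.
\end{enumerate}
\end{corollary}

The optimal policy in this corollary may visit states outside the support of $\mu$. Nor do we require any stability of the matrix $M^{\pi_0}$, so fitted $Q$-evaluation may diverge even for the anchor.

\begin{corollary}[Two sources of anchors]\label{cor:two}
Take $\psi=\phi$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \underline{Closure for one policy:} Suppose that $\E[\phi\phi^\top]\succeq\beta I$ with $\beta>0$, and that $P[Q(\cdot,\pi_0)]$ is linear whenever $Q$ is. Then $\|V^\star-V^{\pihat}\|_\infty\le cH^2R^2\beta^{-1}\sqrt{\rho/n}$.
\item \underline{A logging policy:} Suppose that $(s,a)$ is drawn from a discounted occupancy measure of $\pi_0$. If the occupancy measure of $\pi$ from $s$ is at most $C$ times this distribution, then $V^\pi(s)-V^{\pihat}(s)\le cH^2R\sqrt{Cd\rho/n}$.
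\end{enumerate}
\end{corollary}

\subsection{Hardness without a given anchor}

The selection step of Corollary~\ref{cor:one}(b) searches a policy class. We now show that its guarantee cannot be attained efficiently by any method.

For $T\subseteq\{1,\dots,k\}$, let $\mathcal O_T$ be the law of $(Y,\xi)$, where $Y$ is uniform on $\{\pm1\}^k$ and $\xi$ is $\prod_{i\in T}Y_i$ with its sign flipped independently with probability $1/8$. Let $\mathcal U$ be uniform on $\{\pm1\}^{k+1}$. The \emph{learning parity with noise} (LPN) assumption~\cite{BFKL93} states that for a uniformly random $T$, no randomized $\mathrm{poly}(k)$-time algorithm distinguishes samples from $\mathcal O_T$ and samples from $\mathcal U$ with non-negligible advantage.

\begin{theorem}[A statistical-computational gap]\label{thm:hard}
For each large odd $d$, there is a family of instances with $\gamma=1/2$, two actions, a start state $s_0$, and a common efficiently computable feature map $\psi=\phi$ with $R=d^{3/2}$, such that:
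\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every $Q^\pi$ is exactly linear.
\item Some optimal policy has $\sigma(\pi)\ge c\,d^{-5}$, and so does an $O(e^{-2d})$-optimal soft-max policy with $\|\theta\|_2\le d^3$. The uniform policy has $\sigma(\pi)=0$.
\item Under the LPN assumption, no $\mathrm{poly}(d)$-time algorithm returns, on every instance and with probability at least $3/4$, an efficiently samplable policy with $V^{\pihat}(s_0)\ge V^\star(s_0)-1/20$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{sec:hardproof}.

By Corollary~\ref{cor:one}(b), these instances can be solved with $\mathrm{poly}(d)$ samples. By Theorem~\ref{thm:linear}, they can be solved in polynomial time once a well-posed policy is named. The soft-max comparator in part (b) has a $\mathrm{poly}(d)$ off-policy cost coefficient in the sense of~\cite{ZW22}. Hence, under LPN, no efficient procedure matches their max-min oracle inequality, even up to factors polynomial in $d$.

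{\small

}

\appendix

\section{Additional Discussion and Results}

\subsection{Additional literature}\label{sec:lit}

\paragraph{Well-posedness of projected equations}
When only the target is realizable, Perdomo et al.~\cite{PKBK22} show that invertibility of its LSTD matrix characterizes the success of linear estimators. Amortila et al.~\cite{AHKJ26} give a refined coverage parameter built from the same matrix. Classical guarantees for least-squares policy iteration impose conditions uniformly over policies~\cite{LGM12}. Other replacements for closure include conditions on the transition kernel~\cite{XJ21}, aggregated concentrability~\cite{JRSW24}, and occupancy weighting~\cite{vdLK25}. To our knowledge, it was not known that well-posedness for one policy transfers to control, or to the evaluation of other policies.

\paragraph{All-policy realizability}
Weisz et al.~\cite{WGS23} showed that a linearly $q^\pi$-realizable MDP becomes a linear MDP once states with nearly equal action values are skipped. Tkachuk et al.\ used this idea for offline optimization~\cite{TWS24} and evaluation~\cite{TST25}, and Zheng~\cite{Zhe26} gave a polynomial-time method for optimization. These three papers are the closest to ours. They concern linear classes in finite horizon and assume all-policy coverage. They also need complete trajectories, since they skip a state by following the logged suffix. Our results apply to arbitrary transition data, where no suffix is available, and to discounted problems, where backward induction is not available. On the other hand, the optimization results~\cite{TWS24,Zhe26} allow an unknown logging policy and have logarithmic dependence on the weight radius.

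\paragraph{Sources of the techniques}
The test function framework and its sandwich argument come from~\cite{ZW22}. Realizing a modified value by a mixture of extreme actions is an idea from~\cite{WGS23}, developed into an exact witness policy in~\cite{Zhe26}; Lemma~\ref{lem:witness} is a fixed-point version of it. Writing one policy's equations as another's with a corrected reward appears in~\cite{HBSM16}. Changing actions only where one is confident appears in~\cite{LTT19,WGKS22}, and pointwise penalties in~\cite{JYW21}. Following solution branches is classical for nonlinear Galerkin problems~\cite{BRR80}, where nonsingularity is assumed along the branch. Here well-posedness is assumed only at its starting point. Our Newton step is a form of policy iteration~\cite{PB79}. The use of majority to detect a noisy parity follows~\cite{KKMS08}.

\subsection{Two limits on the guarantees}\label{sec:examples}

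In both examples, $\gamma=1/2$, $\psi=\phi\in\R^2$, and the anchor always plays action $0$. Unspecified rewards and features are zero, and unspecified transitions lead to an absorbing state.

\paragraph{Intermediate policies must be realizable}
Let $\zeta\in\{0,1\}$ be hidden. At the start state, action $0$ has feature $e_1/8$ and reward $1/8$, while action $1$ has feature $e_2/2$ and leads to $s_1$. At $s_1$, action $1$ has feature $e_2$ and leads to $y_\zeta$. At $y_j$, action $1$ has feature $je_1$ and reward $j$. The data are uniform over the two initial pairs.

The matrix $M^{\pi_0}$ is invertible, and $Q^{\pi_0}$ and $Q^\star$ are linear with weights $(1,0)$ and $(1,\zeta/2)$. However, the data do not depend on $\zeta$, and the wrong initial action loses $1/8$. When $\zeta=0$, every policy is realizable, and yet every $(1,w_2)$ with $w_2\ge0$ solves the weak optimality equations exactly. Thus spurious solutions do occur under our assumptions.

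\paragraph{The norm must be inside the expectation}
Let $\zeta\in\{\pm1\}$ be hidden, and let the actions be $\{0,\pm1\}$. At the start state, action $i=\pm1$ has feature $ie_2/2$ and leads to $s_{i,i\zeta}$. At $s_{i,j}$, action $0$ has feature $ie_2$, the other actions have feature $je_1$, and the reward is $\phi^\top(1,\zeta)$. Every $Q^\pi$ has weight $(1,\zeta)$. All data come from action $1$ at $s_{1,1}$.

The comparator that plays $\zeta$ and then $1$ has value $1/2$. Its vector~\eqref{eq:zw} at $\pi'=\pi_0$ is $e_1/4$, whose $\Gamma^{-1}$-norm is at most $1/4$ for all $n$. However, the data do not depend on $\zeta$, so every learner has value zero on average over $\zeta$.

\section{Main Proofs}\label{sec:mainproofs}

\subsection{Gains and witnesses}

Both gains have the following properties.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item We have $g_s(0)=0$, and $g_s$ is $1$-Lipschitz for $\|\cdot\|_\infty$.
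\item For $t\in[0,1]$, the map $Q\mapsto Q(\cdot,\pi_0)+h_{t,Q}$ is $1$-Lipschitz for $\|\cdot\|_\infty$.
\item If $\min_ay_a\le0\le\max_ay_a$ and $|x_a-y_a|\le b(s,a)$ for all $a$, then $\min_ay_a\le g_s(x)\le\max_ay_a$.
\end{enumerate}
Property (G1) is immediate. For (G2) it suffices to take $t=1$, since the general map is a convex combination of this one and $Q(\cdot,\pi_0)$. With the gain~\eqref{eq:gainopt}, the map is a maximum of averages of $Q(s,\cdot)$ shifted by constants. With the gain~\eqref{eq:gaineval}, it is the median of $Q(s,\pi_0)$ and $Q(s,\pi)\pm b(s,\pi)$. For (G3), the first gain lies between $0$ and $\max_{p\in\cP}\ip py$, and the second lies between $0$ and $\ip{\pi(\cdot\mid s)}y$. Note that any advantage vector $y=\Delta Q(s,\cdot)$ has $\min_ay_a\le0\le\max_ay_a$.

\begin{lemma}[Witness]\label{lem:witness}
For every bounded function $h$ of the state, the equation
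\begin{equation}\label{eq:clipped}
Q=r+\gamma PV,\qquad V(s)=\med\Big\{\min_aQ(s,a),\ Q(s,\pi_0)+h(s),\ \max_aQ(s,a)\Big\}
\end{equation}
has a unique bounded solution $\Wit h$. Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\Wit h=Q^\pi$ for some policy $\pi$.
\item $\|\Wit h-\Wit h'\|_\infty\le\gamma H\|h-h'\|_\infty$.
\item Suppose that a bounded $Q$ satisfies $\min_a\Delta Q\le h\le\max_a\Delta Q$ at every state. Then $Q=\Wit h$ if and only if
\begin{equation}\label{eq:shaped}
Q=r+\gamma P\big[Q(\cdot,\pi_0)+h\big].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The median is $1$-Lipschitz in the sup-norm of its arguments. The right-hand side of~\eqref{eq:clipped} is therefore a $\gamma$-contraction in $Q$ and is $\gamma$-Lipschitz in $h$. This gives existence, uniqueness and (b). Since $V(s)$ lies between the smallest and largest action values, a mixture $\pi(\cdot\mid s)$ of the two extreme actions has $Q(s,\pi)=V(s)$. Then $Q$ solves the Bellman equations of $\pi$, which proves (a). Under the hypothesis of (c), the median equals $Q(s,\pi_0)+h(s)$.
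\end{proof}

\subsection{A deterministic guarantee}

We call $\Qbar=\Wit h_{t,Q}$ the \emph{witness} of the pair $(t,Q)$. The pair is \emph{faithful} if
\begin{equation}\label{eq:faithful}
|\Delta(Q-\Qbar)|\le b/2\qquad\text{at every }(s,a).
\end{equation}
By (G3) and Lemma~\ref{lem:witness}(c), the witness of a faithful pair solves~\eqref{eq:shaped} with $h=h_{t,Q}$. We say that a function $G$ satisfies the \emph{sandwich relation} if
\begin{equation}\label{eq:sandwich}
[G]_n\le2[G]_\mu+\eps\qquad\text{and}\qquad[G]_\mu\le2[G]_n+\eps .
\end{equation}

\begin{proposition}\label{prop:det}
Let Assumption~\ref{asm:real} hold with $16H\app\le\eps$, and let $b=2u+\eps$ for some $u\ge\omega_{11\eps}$. Suppose that $B_tQ$ satisfies~\eqref{eq:sandwich} for all $(t,Q)\in[0,1]\times\cQ$. Then:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A complete chain exists.
\item Every pair in every chain, complete or not, is faithful.
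\item Every complete chain satisfies the conclusions of Theorem~\ref{thm:main} with $u$ in place of $\omega_{47\eps}$.
\end{enumerate}
\end{proposition}

\subsubsection{Proof that a complete chain exists}

By (G2), the equation $Q=r+\gamma P[Q(\cdot,\pi_0)+h_{t,Q}]$ has a unique bounded solution $Q^{(t)}$. Property (G3) with $x=y$ and Lemma~\ref{lem:witness}(c) show that $Q^{(t)}$ is its own witness. It is thus the action-value function of a policy, and is bounded by one. By (G1) its gain is bounded by two, so contraction gives $\|Q^{(t)}-Q^{(t')}\|_\infty\le2H|t-t'|$.

Let $t_k=k/K$, and choose $Q_k\in\cQ$ within $\app$ of $Q^{(t_k)}$. Property (G2) gives $[B_{t_k}Q_k]_\mu\le2\app$, and hence $[B_{t_k}Q_k]_n\le4\app+\eps\le4\eps$. The step length in~\eqref{eq:chain} is at most $2\app+(2H+L)/K$. Since $2\app\le\eps/(8H)$, this is at most $\eps/(4H)$ for large $K$.

\subsubsection{Proof that every chain is faithful}

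Fix a chain, and write $h_k=h_{t_k,Q_k}$, $\Qbar_k=\Wit h_k$ and $e_k=Q_k-\Qbar_k$. We track the scalar $[De_k]_\mu$ using three facts.

\paragraph{Fact 1: if $\Qbar_k$ solves~\eqref{eq:shaped} with $h=h_k$, then $[De_k]_\mu\le9\eps$.}
The function $h_k$ cancels when we subtract~\eqref{eq:shaped}, so that
\[
\E[B_{t_k}Q_k\mid s,a,o]=Q_k-r-\gamma P[Q_k(\cdot,\pi_0)+h_k]=e_k-\gamma P[e_k(\cdot,\pi_0)]=\E[De_k\mid s,a,o].
\]
Hence $[De_k]_\mu=[B_{t_k}Q_k]_\mu\le2\cdot4\eps+\eps$.

\paragraph{Fact 2: if $[De_k]_\mu\le10\eps$, then $(t_k,Q_k)$ is faithful.}
By Lemma~\ref{lem:witness}(a), some $Q'\in\cQ$ is within $\app$ of $\Qbar_k$. Then $Q_k-Q'\in\cE$ and $[D(Q_k-Q')]_\mu\le10\eps+2\app\le11\eps$. The definition~\eqref{eq:width} gives
\begin{equation}\label{eq:pointwise}
|\Delta e_k|\le\omega_{11\eps}+2\app\le u+\eps/2=b/2,
\qquad |e_k(\cdot,\pi_0)|\le\omega^0_{11\eps}+\app .
\end{equation}

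\paragraph{Fact 3: we always have $[De_{k+1}]_\mu\le[De_k]_\mu+\eps$.}
Let $\eta=\eps/(4H)$. Using (G1) and $\|\Delta Q\|_\infty\le2\|Q\|_\infty$, we find that
\[
\|h_{k+1}-h_k\|_\infty\le2\|Q_{k+1}-Q_k\|_\infty+2L|t_{k+1}-t_k|\le2\eta .
\]
Lemma~\ref{lem:witness}(b) yields $\|e_{k+1}-e_k\|_\infty\le\eta+2\gamma H\eta\le2H\eta=\eps/2$. The claim follows because $[De]_\mu\le2\|e\|_\infty$.

\medskip
At $k=0$ we have $h_0=0$, so $\Qbar_0=Q^{\pi_0}$ solves~\eqref{eq:shaped}. Fact~1 gives $[De_0]_\mu\le9\eps$. If $[De_k]_\mu\le9\eps$, then the next pair is faithful by Facts~3 and~2. Its witness therefore solves~\eqref{eq:shaped}, and Fact~1 gives $[De_{k+1}]_\mu\le9\eps$. By induction this bound holds for all $k$, and so does~\eqref{eq:pointwise}.

\subsubsection{Proof of the policy optimization claims}

Let $(1,Q)$ be the last pair of a complete chain. Write $h=h_{1,Q}$, $\Qbar=\Wit h$ and $\Vbar=\Qbar(\cdot,\pi_0)+h$. Faithfulness gives $\Qbar=r+\gamma P\Vbar$, so that~\eqref{eq:sim} applies, with $\Qbar-\Vbar=\Delta\Qbar-h$.

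For the policy~\eqref{eq:pihat}, the bound~\eqref{eq:faithful} implies
\[
\Delta\Qbar(s,\pihat)=\ip{p(s)}{\Delta\Qbar(s,\cdot)}\ge\ip{p(s)}{\Delta Q(s,\cdot)-b(s,\cdot)}\ge h(s).
\]
Thus $V^{\pihat}\ge\Vbar$ by~\eqref{eq:sim}. Since $\Delta\Qbar(s,\pi_0)=0\le h(s)$, the same identity gives $\Vbar\ge V^{\pi_0}$.

Next, taking a vertex of $\cP$ in~\eqref{eq:gainopt} shows that $h(s)\ge\Delta Q(s,a)-b(s,a)-\eps/2$ for each $a$. Consequently,
\[
\Delta\Qbar(s,a)-h(s)\le\tfrac32b(s,a)+\tfrac\eps2=3u(s,a)+2\eps .
\]
For every comparator $\pi$, we conclude that $V^\pi(s)-V^{\pihat}(s)\le V^\pi(s)-\Vbar(s)\le H(3\E_{\pi,s}[u]+2\eps)$.

\subsubsection{Proof of the policy evaluation claim}

Use the same notation with the gain~\eqref{eq:gaineval}. We have $|h(s)-\Delta Q(s,\pi)|\le b(s,\pi)$, and so $|\Delta\Qbar(s,\pi)-h(s)|\le\frac32b(s,\pi)$. Identity~\eqref{eq:sim} gives $|V^\pi(s)-\Vbar(s)|\le H(3\E_{\pi,s}[u]+\frac32\eps)$. Finally, $\widehat V^\pi-\Vbar=e_K(\cdot,\pi_0)$ is bounded in~\eqref{eq:pointwise}, and $\app\le\eps/2$. This completes the proof of Proposition~\ref{prop:det}. \qed

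\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}[Sandwich]\label{lem:sandwich}
Let $\cG$ be a fixed class of functions of $z$ bounded by $10L$. Suppose that $n\lambda$ is at least a sufficiently large constant times
\[
\Lambda=\log N_{1/n}(\cF)+\log N_{10L/n}(\cG)+\log(4/\delta).
\]
With probability at least $1-\delta/2$, all $G\in\cG$ satisfy~\eqref{eq:sandwich}. The same statement holds for $[\,\cdot\,]_n'$.
\end{lemma}

\begin{proof}
We have $\E[(fG)^2]\le100L^2\E[f^2]$ and $\E[f^4]\le\E[f^2]$. Bernstein's inequality and a union bound over the two covers give, with the stated probability,
\[
\frac{|\E_n[fG]-\E[fG]|}{L}+|\E_n[f^2]-\E[f^2]|\le c\Big\{\sqrt{\E[f^2]\,\Lambda/n}+\Lambda/n\Big\}.
\]
Passing from the covers to all $(f,G)$ changes both sides by $O(1/n+\sqrt{\Lambda}/n^{3/2})$, which is absorbed because $\Lambda\ge1$. By the choice of $\lambda$, the right-hand side is at most $\frac12\sqrt\lambda\sqrt{\E[f^2]+\lambda}$. The denominators of the two seminorms therefore agree within a factor $\sqrt2$, and the numerators differ by at most $\frac\eps2\sqrt{\E[f^2]+\lambda}$. Both inequalities follow.
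\end{proof}

First apply the lemma on the first half of the data to $\{De:e\in\cE\}$. This class is bounded by $4L$, and it has a $4L/n$-cover of size $N_{L/n}(\cQ)^2$. We obtain
\[
\omega_{11\eps}\le\widehat\omega_{23\eps}=u\le\omega_{47\eps}.
\]
Now condition on the first half, which fixes $b$, and apply the lemma on the second half to $\{B_tQ\}$. By (G1) and (G2), these functions are bounded by $3L$, are $2$-Lipschitz in $Q$, and are $2L$-Lipschitz in $t$. They thus have a $4L/n$-cover of size $(n+1)N_{L/n}(\cQ)$. On the intersection of the two events, Proposition~\ref{prop:det} gives the theorem. \qed

\section{Proofs for the Linear Setting}\label{sec:linproofs}

Throughout, we use the gain~\eqref{eq:gainopt} and set $\app=1/(Hn)$. The hypotheses give $16H\app\le\eps\le1$ for large $c_0$. A linear function within $\app$ of some $Q^\pi$ is bounded by two and so belongs to $\cQ$. Hence Assumption~\ref{asm:real} holds. The gradient $\nabla g_s(x)$ is the Euclidean projection of $(x-b(s,\cdot))/\eps$ onto $\cP$, and is therefore $(1/\eps)$-Lipschitz.

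\subsection{The Newton equation has a bounded solution}

The least-squares problems in the algorithm involve LSTD matrices of policies other than the anchor, about which we have assumed nothing. The following lemma shows that the iteration nevertheless cannot stall.

\begin{lemma}\label{lem:newton}
If $(t,Q)\in[0,1]\times\cQ$ is faithful, then some $Q'\in\cQ$ satisfies $[\dot B_{t,Q}(Q')]_\mu\le\eps/8$.
\end{lemma}

\begin{proof}
Write $h=h_{t,Q}$ and $\Qbar=\Wit h$. Suppressing the state, define
\[
p=t\,\nabla g(\Delta Q),\qquad \pi_p=p+(1-\|p\|_1)\pi_0,\qquad \kappa=\ip p{\Delta Q}-h .
\]
The formula~\eqref{eq:gainopt} shows that $\kappa\ge\ip pb\ge0$. The bracket in the definition of $\dot B_{t,Q}(Q')$ equals $Q'(s^+,\pi_p)-\kappa(s^+)$. For a policy $\pi$ and a bounded state function $v$, let
\[
(J^\pi v)(s,a)=\E\Big[\sum_{i\ge1}\gamma^iv(S_i)\Bigm|S_0=s,\ A_0=a,\ A_i\sim\pi\text{ for }i\ge1\Big].
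\]
This operator is linear and monotone, with norm at most $\gamma H$. The function $Q^\dagger=Q^{\pi_p}-J^{\pi_p}\kappa$ makes the conditional mean of $\dot B_{t,Q}(Q^\dagger)$ vanish. We show that it is bounded and nearly linear.

\paragraph{Boundedness.}
Since $\Qbar$ solves~\eqref{eq:shaped}, we have $\Qbar=Q^{\pi_p}-J^{\pi_p}\bar\kappa$, where $\bar\kappa=\ip p{\Delta\Qbar}-h$. Faithfulness gives $\bar\kappa\ge\kappa-\frac12\ip pb\ge\kappa/2$. Hence
\[
0\le J^{\pi_p}\kappa\le2J^{\pi_p}\bar\kappa=2(Q^{\pi_p}-\Qbar).
\]
It follows that $2\Qbar-Q^{\pi_p}\le Q^\dagger\le Q^{\pi_p}$, and so $\|Q^\dagger\|_\infty\le3$.

\paragraph{Near-linearity.}
Let $v=\ip p{\Delta(Q^\dagger-Q)}$, so that $\|v\|_\infty\le2(3+L)\le4L$. The function $Q^\dagger$ solves~\eqref{eq:shaped} with $h+v$ in place of $h$. Therefore $Q^\dagger=\Qbar+J^{\pi_0}v$.

Let $U=\{s:p(s)\ne0\}$. Both $h$ and $v$ vanish outside $U$. On $U$ we have $\max_a(\Delta Q-b)>0$, and hence
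\begin{equation}\label{eq:slack}
0\le h\le\max_a(\Delta Q-b)\le\max_a(\Delta\Qbar-b/2)\le\max_a\Delta\Qbar-\eps/2 .
\end{equation}
Split $v=v_+-v_-$ into its positive and negative parts. Put $\tau=\eps/(16LH)$ and $Q_\pm=\Qbar+\tau J^{\pi_0}v_\pm$. Then $Q_\pm$ solves~\eqref{eq:shaped} with $h+\tau v_\pm$, and we claim that
\[
0\le h+\tau v_\pm\le\max_a\Delta Q_\pm .
\]
Outside $U$, the middle term is zero. On $U$, the claim follows from~\eqref{eq:slack}, because $\tau\|v\|_\infty(1+2\gamma H)\le\eps/2$. By Lemma~\ref{lem:witness}, both $Q_+$ and $Q_-$ are action-value functions of policies. Thus
\[
Q^\dagger=\Qbar+(Q_+-Q_-)/\tau
\]
is a combination of three action-value functions. Some linear $Q'$ therefore satisfies
\[
\|Q'-Q^\dagger\|_\infty\le\Big(1+\frac2\tau\Big)\app\le\frac{33LH}{\eps}\cdot\frac1{Hn}=\frac{33\sqrt\lambda}{\rho}\le\frac\eps{16},
\]
where the last step holds for large $c_0$. Since $\|Q'\|_\infty\le4$, we have $Q'\in\cQ$. Finally, $[\dot B_{t,Q}(Q')]_\mu\le2\|Q'-Q^\dagger\|_\infty\le\eps/8$.
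\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\paragraph{The penalty.}
For the linear test class, $[G]_\mu=\|\E[\psi G]\|_{\Sigma_\lambda^{-1}}$, and similarly for the empirical seminorms. Thus $\|v\|_\Gamma^2=[D(\phi^\top v)]_\mu^2+\lambda\|v\|_2^2$. Apply Lemma~\ref{lem:sandwich} on the first half of the data to $\{D(\phi^\top v):\|v\|_2=L\}$. For these vectors $\eps=\sqrt\lambda\|v\|_2$, so squaring and rescaling give $\Gamma/9\preceq\widehat\Gamma\preceq9\Gamma$.

If $\|v\|_2\le2L$ and $[D(\phi^\top v)]_\mu\le11\eps$, then $\|v\|_\Gamma\le12\eps$ and $\|v\|_{\widehat\Gamma}\le36\eps$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ulinear}
\omega_{11\eps}\le u\le108\,\eps\,\|\Delta\phi\|_{\Gamma^{-1}} .
\end{equation}

\paragraph{Concentration.}
Condition on the first half, and consider the class of all $\dot B_{t,Q}(Q')$ with $t\in[0,1]$ and $Q,Q'\in\cQ$. It is bounded by $9L$, and it contains every $B_tQ=\dot B_{t,Q}(Q)$. Write $Q=\phi^\top w$ and $Q'=\phi^\top w'$. As a function of $(t,w/L,w'/L)$, a member of this class is Lipschitz in sup-norm with constant
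\[
cL(1+|\cA|L/\eps)\le cL|\cA|\sqrt n .
\]
Its metric entropy at radius $10L/n$ is thus at most $cd\log(2n|\cA|)$. Also $\log N_{1/n}(\cF)\le m\log(3n)$. By Lemma~\ref{lem:sandwich}, the whole class satisfies~\eqref{eq:sandwich}. The hypotheses of Proposition~\ref{prop:det} hence hold with probability at least $1-\delta$, and we work on this event.

\paragraph{The iterates form a chain.}
An approximant $Q\in\cQ$ of $Q^{\pi_0}$ has $[B_0Q]_n\le4\app+\eps$, and so $[B_0Q_0]_n\le2\eps$. Suppose that the iterates up to $k$ form a chain. By Proposition~\ref{prop:det}(b), the pair $(t_k,Q_k)$ is faithful. Write $\dot B=\dot B_{t_k,Q_k}$. Lemma~\ref{lem:newton} and~\eqref{eq:sandwich} give $[\dot B(\widetilde Q_k)]_n\le\frac\eps4+\eps+\frac\eps2\le2\eps$. Since $\dot B$ is affine,
\[
[\dot B(Q_{k+1})]_n\le(1-\vartheta)4\eps+2\vartheta\eps=4\eps-2\vartheta\eps .
\]
We have $\|Q_{k+1}-Q_k\|_\infty\le2L\vartheta$. Smoothness of the gain and (G1) yield, respectively,
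\[
\|B_{t_k}Q_{k+1}-\dot B(Q_{k+1})\|_\infty\le\frac{|\cA|(4L\vartheta)^2}{2\eps}\le\vartheta\eps,
\qquad
\|B_{t_{k+1}}Q_{k+1}-B_{t_k}Q_{k+1}\|_\infty\le\frac{2L}K\le\vartheta\eps .
\]
Adding the three bounds gives $[B_{t_{k+1}}Q_{k+1}]_n\le4\eps$. The step length is at most $2L\vartheta+L/K\le3L\vartheta\le\eps/(4H)$. By induction, the iterates form a complete chain. Proposition~\ref{prop:det}(c) and~\eqref{eq:ulinear} now give the stated guarantees.

\paragraph{Running time.}
There are $K=O(|\cA|Hn^{3/2})$ iterations. Each computes $n$ projections onto $\cP$, which can be done by sorting. It then minimizes a convex $(2/\sqrt\lambda)$-Lipschitz function of $w$ over a ball of radius $L$, to accuracy $L\sqrt\lambda/2$. Projected subgradient descent does so in $O(\lambda^{-2})=O(n^2)$ steps. \qed

\subsection{Proofs of the corollaries}\label{sec:corproofs}

\paragraph{Corollary~\ref{cor:one}(a).}
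Since $\Sigma_\lambda\preceq2I$, we have $[D(\phi^\top v)]_\mu\ge\sigma(\pi_0)\|v\|_2/\sqrt2$. It follows that $\|\Delta\phi\|_{\Gamma^{-1}}\le3/\sigma(\pi_0)$, and that $\omega_\alpha$ and $\omega^0_\alpha$ are at most $3\alpha/\sigma(\pi_0)$. Substitute these bounds into~\eqref{eq:linear} and~\eqref{eq:eval}, and use $\sigma(\pi_0)\le2$.

\paragraph{Corollary~\ref{cor:one}(b).}
Estimate each $M^\pi$ from the additional sample, and let $\pi_0$ maximize the empirical version of $\sigma(\pi)$. The summands have Frobenius norm at most two. By the bounded differences inequality, with probability at least $1-\delta/2$ all estimates have error at most $\alpha=c\sqrt{\log(4|\Pi|/\delta)/n}$. If $\max_\pi\sigma(\pi)\ge4\alpha$, then $\sigma(\pi_0)\ge\frac12\max_\pi\sigma(\pi)$, and we apply part (a) at level $\delta/2$. Otherwise the claimed bound exceeds two, for a suitable constant, and is trivial. For soft-max policies we have $\|M^{\pi_\theta}-M^{\pi_{\theta'}}\|_F\le2\|\theta-\theta'\|_2$, so the same argument applies to a $1/n$-net of the parameters.

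\paragraph{Corollary~\ref{cor:two}(a).}
Given $Q=\phi^\top v$, write $Q-\gamma P[Q(\cdot,\pi_0)]=\phi^\top v'$. Then $\|M^{\pi_0}v\|_2=\|\E[\phi\phi^\top]v'\|_2\ge\beta\|v'\|_2$. Weights are unique here, so $\|v\|_2\le R\|Q\|_\infty\le RH\|v'\|_2$. Thus $\sigma(\pi_0)\ge\beta/(RH)$, and Corollary~\ref{cor:one}(a) applies.

\paragraph{Corollary~\ref{cor:two}(b).}
The flow equation of the occupancy measure and Jensen's inequality give $\gamma\E[Q(s^+,\pi_0)^2]\le\E[Q(s,a)^2]$. Hence $v^\top M^{\pi_0}v\ge(1-\sqrt\gamma)\,\E[(\phi^\top v)^2]$, and
\[
(1-\sqrt\gamma)\|v\|_{\Sigma_\lambda}^2\le v^\top M^{\pi_0}v+\lambda\|v\|_2^2\le\sqrt2\,\|v\|_{\Sigma_\lambda}\|v\|_\Gamma .
\]
It follows that $\|\cdot\|_{\Gamma^{-1}}\le3H\|\cdot\|_{\Sigma_\lambda^{-1}}$. Under $\mu$, the vector $\phi(s,\pi_0)$ is the conditional mean of $\phi(s,a)$ given $s$. Therefore $\E_{\pi,s}\|\Delta\phi\|^2_{\Sigma_\lambda^{-1}}\le C\,\E\|\phi\|^2_{\Sigma_\lambda^{-1}}\le Cd$, and the claim follows from~\eqref{eq:linear}. \qed

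\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hardproof}

\subsection{Construction}

Let $d=2k+3$, with basis vectors $e_0,e_1,e_2$ and $e_{j,i}$ for $j\in\{\pm1\}$ and $i\le k$. An instance is indexed by a sign $\zeta$ and a set $T\subseteq\{1,\dots,k\}$ of odd size. It has two \emph{channels}: channel $\zeta$ carries the law $\mathcal O_T$, and channel $-\zeta$ carries $\mathcal U$. Under both laws the label $\xi$ is uniform. The actions are $a=\pm1$, and $\phi=\varphi/d$, with $\varphi$ given below.
\begin{center}
\begin{tabular}{lll}
\hline
State & Feature $\varphi(s,a)$ & Reward\\
\hline
$s_0$ & $e_0+ae_2$ & $0$\\
$q_j$, for $j=\pm1$ & $4je_2$ & $j\zeta$\\
$(j,y)$, for $j=\pm1$ and $y\in\{\pm1\}^k$ & $a\big(e_2-je_1+\sum_iy_ie_{j,i}\big)$ & $a(\zeta-j)/4$\\
$x_e$, for a basis vector $e\notin\{e_0,e_2\}$ & $e$ & $\frac14\mathbf 1\{e=e_1\}$\\
absorbing state & $0$ & $0$\\
\hline
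\end{tabular}
\end{center}
From $(s_0,a)$, the next state is $q_a$ with probability $1/2$. With probability $1/4$ for each $j$, it is $(j,Y)$, where $Y$ is drawn from channel $j$ conditionally on $\xi=a$. All other pairs lead to the absorbing state.

The distribution $\mu$ is uniform on the $d$ pairs $(s_0,\pm1)$ and $(x_e,1)$. Their vectors $\varphi$ are orthogonal and have norm at least one. If $|\phi^\top w|\le1$ on these pairs, then $\|w\|_\infty\le d$, so we may take $R=d^{3/2}$.

\subsection{Realizability}

All states $(\zeta,y)$ have value zero. In channel $-\zeta$, the law of $Y$ does not depend on $a$. Therefore
\[
Q^\pi(s_0,a)=\frac{a\zeta}4+w_0^\pi,\qquad w_0^\pi=\frac18\,\E\big[V^\pi(-\zeta,Y)\big].
\]
At all other states $Q^\pi$ equals the reward. Hence $Q^\pi=\varphi^\top\big(w_0^\pi e_0+\frac14e_1+\frac\zeta4e_2\big)$ and $\|Q^\pi\|_\infty\le1$, which proves (a).

\subsection{Conditioning}

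Let $\pi^\star$ play $\zeta$ at $s_0$ and at $(-\zeta,y)$, and play $\Maj_T(y)=\sign(\sum_{i\in T}y_i)$ at $(\zeta,y)$. At the remaining states the two actions are identical. This policy is optimal.

Fix $v\in\R^d$, and put $Q=\varphi^\top v$ and $F=Q-\gamma P[Q(\cdot,\pi^\star)]$. Let $\alpha$ be the maximum of $|F|$ over the $d$ data pairs. The vector $M^{\pi^\star}v$ is $d^{-3}$ times the sum of $\varphi F$ over these pairs, so orthogonality gives $\|M^{\pi^\star}v\|_2\ge\alpha/d^3$.

The pairs $(x_e,1)$ show that $|v_1|\le\alpha$ and $|v_{j,i}|\le\alpha$. At $s_0$, the contribution of $q_a$ cancels the term $av_2$, leaving
\begin{equation}\label{eq:F}
F(s_0,a)=v_0-\frac18\sum_{j=\pm1}\E_j\big[Q((j,Y),\pi^\star)\mid\xi=a\big],
\end{equation}
where $\E_j$ refers to channel $j$. Channel $-\zeta$ contributes equally for both actions, and so
\[
F(s_0,-1)-F(s_0,1)=\frac14\,\E_\zeta\Big[\xi\Maj_T(Y)\Big(v_2-\zeta v_1+\sum_iY_iv_{\zeta,i}\Big)\Big].
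\]
Write $|T|=2\ell+1$. In the correlation between $\Maj_T$ and the parity of $T$, averaging over one coordinate of $T$ leaves only the event that the other $2\ell$ coordinates are tied. On this event their product is $(-1)^\ell$. Thus
\[
\big|\E_\zeta[\xi\Maj_T(Y)]\big|=\frac34\binom{2\ell}{\ell}4^{-\ell}\ge\frac3{4k}.
\]
We deduce that $\frac3{4k}|v_2|\le8\alpha+(k+1)\alpha$. Equation~\eqref{eq:F} then gives $|v_0|\le cd^2\alpha$. Altogether $\|v\|_2\le cd^2\alpha$, which proves $\sigma(\pi^\star)\ge c\,d^{-5}$.

Now take $\theta=d^2\big(e_1+\zeta e_2+\sum_{i\in T}e_{\zeta,i}\big)$, which has norm at most $d^3$. At $s_0$ and at each $(j,y)$, the score $\phi^\top\theta$ favors the action of $\pi^\star$ by at least $2d$. The value and the LSTD matrix of $\pi_\theta$ are therefore within $O(e^{-2d})$ of those of $\pi^\star$. Finally, for the uniform policy and $v=e_2$, the analogue of $F$ vanishes at all data pairs. This proves (b).

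\subsection{Reduction}

A sample from an instance can be generated using only draws from its two channels. Rewards at the data pairs do not depend on $(\zeta,T)$. To generate a transition from $s_0$, with probability $1/2$ we pick $a$ uniformly and move to $q_a$. Otherwise we pick $j$ uniformly, draw $(Y,\xi)$ from channel $j$, and set $a=\xi$ and $s^+=(j,Y)$.

Suppose that an algorithm as in (c) exists. Since $Q^\star(s_0,\zeta)-Q^\star(s_0,-\zeta)=1/2$, a $1/20$-optimal policy plays $\zeta$ at $s_0$ with probability at least $9/10$. An action sampled at $s_0$ from the algorithm's output thus equals $\zeta$ with probability at least $\frac34\cdot\frac9{10}>\frac23$.

Given samples from an unknown law, draw $\zeta$ uniformly. Place the unknown law in channel $\zeta$ and $\mathcal U$ in the other channel. Run the algorithm, sample an action at $s_0$, and record whether it equals $\zeta$. If no action is produced within the polynomial time bound, use action $1$.

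When the unknown law is $\mathcal U$, the input is independent of $\zeta$, and the success probability is $1/2$. When it is $\mathcal O_T$ with $|T|$ odd, the success probability exceeds $2/3$. A constant number of repetitions yields a test that accepts $\mathcal U$ with probability at most $0.1$, and accepts each such $\mathcal O_T$ with probability at least $0.9$. A uniform $T$ has odd size with probability $1/2$, so the test has advantage at least $0.35$. This contradicts the LPN assumption. \qed

\end{document}
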